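# Optimal second laws for observational entropy under separable measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schindler, Strasberg, Galke, Winter and Jabbour proved a second law for the observational entropy of one fixed coarse measurement. We determine how far it extends when the entropy of $n$ qubits is minimized, at each time, over all fully separable measurements. With the time-averaged state as prior, and no spectral resonances up to order $k\ge2$, the worst-case mean entropy deficit is $\Theta(n\log k/k+\log n)$. Non-degenerate gaps therefore permit an extensive deficit. For $k\ge n\log n$ the worst case is $\log(n\log n)+o(1)$. This value is also typical: with high probability, a Haar-random state admits a two-outcome separable test that accepts it with probability $1-o(1)$ and accepts the maximally mixed state with probability at most $(1+o(1))/(n\log n)$. A deficit of at least $\log n$ persists for random thermal pure states at sufficiently high temperature. Adaptive measurements that read each qubit once find only a bounded mean deficit in a Haar-random state.

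## I. Introduction

An isolated system in a pure state stays pure, so any increase of its entropy refers to a limitation on what is observed. A basic task for statistical mechanics is to find out how weak this limitation may be.

Schindler *et al.* [1] approach entropy increase through the observational entropy $S_M^\tau(\rho)=S(\tau)-D_M(\rho\|\tau)$ of a state $\rho$, measurement $M$ and prior $\tau$. For non-degenerate energies and gaps, and a fixed $M$ with $m$ outcomes, they prove

$$
\overline{D_M(\rho\|\bar\rho)}\le\epsilon\log m-\epsilon\log\epsilon+(1+\epsilon)\log(1+\epsilon),\qquad \epsilon=\tfrac m4\sqrt{\operatorname{Tr}\bar\rho^2}. \tag{1}
$$

Related estimates of Meier *et al.* [2] have $\sqrt m$ in place of $m$ in $\epsilon$. Ref. [1] leaves open in what measurement-independent sense late-time states have high entropy. In its discussion of resource theories it also defines a natural candidate: the entropy minimized over a class of measurements, with the separable ones as its example.

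Earlier work treats families with few outcomes in total [3], and a fixed complete basis, for which the deficit is typically $1-\gamma\approx0.42$ [4]. Higher no-resonance conditions give concentration in time [5] and lower bounds on circuit complexity [6].

For Haar-random states, the largest squared overlap with a product state is of order $2^{-n}n\log n$ [7, 8], with constant at most one [9]. This bounds the separable deficit from above. It gives no lower bound, because such a product state is a single, exponentially unlikely outcome. A measurement must put most of the probability on such outcomes and keep the remaining outcomes unentangled too. Local tests of a pure state against white noise have been analyzed for two parties [11], and specific examples separate the minimal entropies of different local classes [12].

Here we find the optimal second law for the separable class. The main work lies in two constructions, which show that a short moment bound cannot be improved.

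Sec. II explains the idea of the first construction, and Sec. III defines the quantity to be bounded. Sec. IV states the results, Sec. V collects consequences, and Sec. VI concludes. Standard estimates are listed in App. A, and all proofs are in App. B.

*Notation and conventions.* The system has $n$ qubits and dimension $d=2^n$. Logarithms are natural, and implied constants are universal. For a POVM $M$, we write $D_M(\rho\|\tau)=\sum_xp_x\log(p_x/q_x)$ with $p_x=\operatorname{Tr}\rho M_x$ and $q_x=\operatorname{Tr}\tau M_x$. A bar denotes the infinite time average. The letters $\phi,\chi$ denote pure product states or their projectors, and $\nu$ is the uniform probability measure on these states. The vector $g$ has independent standard complex Gaussian entries, with $\mathbb E|g_i|^2=1$.

## II. Informational motivation

Suppose each qubit of a Haar-random state $\psi$ is measured in a random direction. The likelihood ratio $X(\phi)=d|\langle\phi|\psi\rangle|^2$ is then approximately exponentially distributed, and the deficit is about $\int_0^\infty x\log x\,e^{-x}dx=1-\gamma$.

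To learn more, one could reweight the outcomes by a function $w(X)\ge0$. The result is a POVM only if

$$
d\int w(X(\phi))\,\phi\,d\nu(\phi)=I. \tag{2}
$$

These are $4^n$ real equations. Two of them, the trace and the expectation in $\psi$, say approximately that $w(x)e^{-x}$ is a probability density of mean one.

We will see that these two conditions suffice, up to a negligible admixture of noise, for weights that reach out to $x\approx n\log n$. One may therefore put mass $1/R$ near $x=R\approx n\log n$ and the rest near zero. The state then almost certainly produces an outcome of likelihood ratio $R$, so the deficit is $\log R$.

## III. Definition

A POVM belongs to $\mathrm{SEP}$ if each element is a non-negative combination of product projectors. It belongs to $\mathrm{SEQ}\subset\mathrm{SEP}$ if it is implemented by measuring each qubit once and then processing the results classically. The next qubit and its POVM may depend on all earlier results.

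For either class $\Omega$, the minimized entropy of [1] is

$$
S^\tau_\Omega(\rho)=S(\tau)-D_\Omega(\rho\|\tau),\qquad D_\Omega=\sup_{M\in\Omega}D_M .
$$

We call $D_\Omega$ the *deficit*. It is continuous on states supported within the support of $\tau$, because the ratios $p_x/q_x$ are bounded and Lipschitz in $\rho$, uniformly in $M$. Its time averages therefore exist.

A Hamiltonian is *$k$-nonresonant* if a sum of $k$ of its eigenvalues, with repetition allowed, determines the summands up to order. This implies the same property for smaller $k$. The case $k=2$ is the condition of non-degenerate gaps.

The best possible second law under this hypothesis is described by

$$
\Delta(n,k)=\sup_{H,\rho}\ \overline{D_{\rm SEP}(\rho(t)\|\bar\rho)}, \tag{3}
$$

where the supremum runs over all $k$-nonresonant $H$ and all initial states. In contrast to (1), the measurement is optimized inside the time average.

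## IV. Second laws

### 1. A law for all separable measurements

**(i)** Let $H$ be $k$-nonresonant and let $\rho$ be any initial state, pure or mixed. Then (Proof 1)

$$
\overline{D_{\rm SEP}(\rho(t)\|\bar\rho)}\le B(n,k):=\frac1k\log\!\big[k!\,(k+1)^n\big]. \tag{4}
$$

The deficit exceeds $B(n,k)+\delta$ for at most a fraction $e^{-k\delta}$ of the time. For any prior with $\bar\rho\le\lambda\tau$, both statements hold with $\log\lambda$ added to $B$.

No assumption is made on the number of outcomes or the effective dimension. Stirling's formula gives

$$
B(n,\lceil n\log n\rceil)=\log(n\log n)+O\!\left(\frac{\log\log n}{\log n}\right). \tag{5}
$$

The proof combines temporal moments, as in [4–6], with the moment method for product overlaps, as in [10].

### 2. Typical states

For a prior $\tau$, consider the random pure state $\psi\propto\sqrt\tau\,g$, and set

$$
\ell=\log\!\big(n^2d\,\|\tau\|\big),\qquad R=n\log\frac{n}{10^{6}\,\ell},
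$$

where $\|\cdot\|$ is the operator norm. Numerical constants have not been optimized.

**(ii)** Let $n$ be sufficiently large and $\ell\le10^{-7}n$. With probability $1-O(1/n)$, there is a two-outcome measurement $(T,I-T)\in\mathrm{SEP}$ such that (Proof 2)

$$
\langle\psi|T|\psi\rangle\ge1-O(1/n),\qquad \operatorname{Tr}\tau T\le\frac{1+1/n}{R}, \tag{6}
$$

and moreover

$$
\log R-o(1)\le D_{(T,I-T)}(\psi\|\tau)\le D_{\rm SEP}(\psi\|\tau)\le\log(n\log n)+o(1). \tag{7}
$$

The left side is at least $\log n$. If $\ell=n^{o(1)}$, as for $\tau=I/d$, the two ends agree up to $o(1)$.

If $[H,\tau]=0$, the law of $\psi(t)$ does not depend on $t$. By Birkhoff's theorem and Markov's inequality, all but a fraction $O(n^{-1/2})$ of initial states then satisfy (6) and (7) for all but a fraction $n^{-1/2}$ of the time. This needs no assumption on the spectrum.

### 3. The need for higher nonresonance

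For fixed $k$, the bound (4) is extensive. The following examples show that this is unavoidable, and that the dependence on $k$ is correct.

**(iii)** There is $c>0$ with the following property. For $n,k\ge2$, put $r=\lfloor cn\log k/k\rfloor$. There are a $k$-nonresonant Hamiltonian with simple spectrum and a pure initial state such that (Proof 3)

$$
D_{\rm SEQ}(\psi(t)\|\bar\rho)=S(\bar\rho)=r\log2\qquad\text{for every }t. \tag{8}
$$

A two-outcome measurement attains this value.

For $k=2$ these systems meet all the hypotheses of (1) and have exponentially large effective dimension. Every fixed two-outcome measurement sees an exponentially small mean deficit. Yet an observer with a clock and single-qubit detectors sees entropy zero at all times.

### 4. The optimal law

**(iv)** Uniformly in $n,k\ge2$ (Proof 4),

$$
\Delta(n,k)=\Theta\!\left(\frac{n\log k}{k}+\log n\right). \tag{9}
$$

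For $k\ge n\log n$ and $n\to\infty$,

$$
\Delta(n,k)=\log(n\log n)+o(1). \tag{10}
$$

Eq. (10) remains true if (3) is restricted to rationally independent energies, pure states with $\bar\rho=I/d$, and two-outcome measurements.

Thus the deficit diverges even when the spectrum, the effective dimension and the number of outcomes are all as favorable as possible.

### 5. Sequential measurements

For typical states, the divergence depends on the class of local measurements.

**(v)** For Haar-random $\psi$ and every $n$ (Proof 5),

$$
\mathbb E\,D_{\rm SEQ}(\psi\|I/d)\le C, \tag{11}
$$

where $C$ is a universal constant.

## V. Special cases and limits

1. *Generic local Hamiltonians.* Lee, Pilatowsky-Cameo and Choi [6, Prop. 1] consider lattice Hamiltonians $\sum_Pc_PP$, summed over Pauli strings of any fixed range greater than one. They prove that almost every choice of coefficients is $k$-nonresonant for all $k$. For these Hamiltonians, (4) and (5) bound the mean deficit relative to $\bar\rho$ by $\log(n\log n)+o(1)$, for every initial state.

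2. *Microcanonical priors.* If $\tau$ is uniform on an energy shell of dimension at least $d/\mathrm{poly}(n)$, then $\ell=O(\log n)$. A typical state in the shell has deficit $\log(n\log n)+o(1)$.

3. *Canonical priors.* For $\tau\propto e^{-\beta H}$, the states in (ii) are thermal pure states [17], and $\ell\le2\log n+2|\beta|\|H\|$. If $\|H\|=O(n)$, then (7) holds above a temperature independent of $n$. Here $\tau$ is a general prior in the sense allowed in the conclusions of [1], since $\psi$ need not satisfy the energy constraint exactly.

4. *Relative entropy of entanglement.* Let $E_R$ be defined with respect to fully separable states. Rossetti *et al.* [12] prove $E_R(\rho)\le S^{I/d}_{\rm SEP}(\rho)-S(\rho)$. Jensen's inequality gives $E_R(\psi)\ge-\log\max_\phi|\langle\phi|\psi\rangle|^2$. Combining (7) with the overlap bound at the end of Proof 2, a Haar-random state has, with high probability,
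$$
E_R(\psi)=n\log2-\log(n\log n)+o(1).
$$

## VI. Conclusions

For sufficiently nonresonant spectra, late-time states have high entropy for all separable measurements simultaneously. The optimal error is $\log(n\log n)+o(1)$, which is subextensive but divergent. Non-degenerate gaps alone allow an extensive error, and (9) gives the order of the error for every intermediate hypothesis.

Several limitations remain. The test in (6) depends on the state, and no efficient implementation is claimed. The Hamiltonians in (8) are not required to be local. The bound (4) gives no equilibration time. Two natural open problems are to extend (7) to low temperature, and to decide whether (11) holds for local protocols that may return to a qubit many times.

## Appendix A: Review of standard estimates

**(A1) Pinching.** If $\Pi$ is the sum of $m$ mutually orthogonal projectors $P_a$ and $\sigma\ge0$, then $\Pi\sigma\Pi\le m\sum_aP_a\sigma P_a$.

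**(A2) Laguerre polynomials.** The polynomials $L_j(x)=\sum_{i\le j}\binom ji(-x)^i/i!$ form an orthonormal basis of $L^2([0,\infty),e^{-x}dx)$, and $|L_j(x)|\le(1+x)^j$. For jointly circular standard complex Gaussians $z,z'$ with correlation $\Gamma$, Wick's formula [18] gives

$$
\mathbb E\,L_j(|z|^2)L_l(|z'|^2)=\delta_{jl}|\Gamma|^{2j}.
$$

**(A3) Hypercontractivity** [18]. A polynomial $f$ of degree at most $2j$ in real Gaussian variables satisfies $(\mathbb E|f|^p)^{1/p}\le(p-1)^j(\mathbb E|f|^2)^{1/2}$ for $p\ge2$.

**(A4) Uniform bounds.** If $f(\chi)$ is a real polynomial of degree at most six in each Bloch vector, then

$$
\|f\|_\infty\le7^n\|f\|_{L^2(\nu)},\qquad \|f\|_\infty\le(6n+1)\|f\|_{L^{2n}(\nu)}.
$$

Indeed, $f^m$ lies in a function space of dimension $(6m+1)^{2n}$ that is invariant under local rotations. By invariance, the squares of an orthonormal basis sum to this dimension at every point. Apply Cauchy–Schwarz with $m=1$ and $m=n$.

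**(A5) Gaussian maxima** [8]. If $f_1,\dots,f_N$ are $L$-Lipschitz functions of $g$, then $\mathbb E\max_af_a\le\max_a\mathbb Ef_a+L\sqrt{2\log N}$.

**(A6) Littlewood–Offord bound** [19]. A sum of at least $s$ independent fair bits, with nonzero real coefficients, takes any given value with probability at most $s^{-1/2}$.

## Appendix B: Proofs

### Proof 1 [of Eq. (4)]

Let $\Pi_E$ be the spectral projectors of $H$. Time averaging pinches $\rho^{\otimes k}$ to the eigenspaces of the total energy of the $k$ copies. By nonresonance, each such eigenprojector is a sum of at most $k!$ projectors $\Pi_{E_1}\otimes\cdots\otimes\Pi_{E_k}$. Hence (A1) gives

$$
\overline{\rho(t)^{\otimes k}}\le k!\,\bar\rho^{\otimes k}. \tag{12}
$$

Also by (A1), the support of $\bar\rho$ contains that of $\rho(t)$. Set $Y(t)=\bar\rho^{-1/2}\rho(t)\bar\rho^{-1/2}$, with the inverse taken on the support.

All vectors $|\phi\rangle^{\otimes k}$ lie in $(\mathrm{Sym}^k\mathbb C^2)^{\otimes n}$, which has dimension $(k+1)^n$. Let $P$ project onto the image of this space under $(\bar\rho^{1/2})^{\otimes k}$. If $\xi$ is the unit vector along $\bar\rho^{1/2}|\phi\rangle\ne0$, then $\xi^{\otimes k}$ lies in the range of $P$. Therefore

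$$
\left(\frac{\langle\phi|\rho(t)|\phi\rangle}{\langle\phi|\bar\rho|\phi\rangle}\right)^{k}=\langle\xi|Y(t)|\xi\rangle^k\le\operatorname{Tr}PY(t)^{\otimes k}=:Z(t). \tag{13}
$$

Every separable POVM thus has $p_x\le Z^{1/k}q_x$, and so $D_{\rm SEP}\le\frac1k\log Z$. By (12), $\overline Z\le k!(k+1)^n$. Jensen's inequality gives (4), and Markov's inequality gives the tail bound. If $\bar\rho\le\lambda\tau$, replacing $\bar\rho$ by $\tau$ increases each ratio $p_x/q_x$ by at most a factor $\lambda$. ∎

### Proof 2 [of Eqs. (6), (7)]

We expand the error in (2) in product projectors and absorb it by adding noise. This way of certifying separability goes back to [13]. The task is to show that the expansion coefficients are uniformly small.

*Step 1: The weights.* Put $v=\sqrt\tau g$ and $\eta=1/n$, and define

$$
h(\phi)=d\langle\phi|\tau|\phi\rangle,\qquad G=\{\phi:h(\phi)\ge n^{-2}\},\qquad X(\phi)=\frac{d|\langle\phi|v\rangle|^2}{h(\phi)}\quad(\phi\in G).
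$$

Each $X(\phi)$ is the squared modulus of a standard complex Gaussian. These Gaussians have correlations

$$
\Gamma(\phi,\phi')=\frac{d\langle\phi|\tau|\phi'\rangle}{\sqrt{h(\phi)h(\phi')}} .
$$

Write $Q[f]=d\int f(\phi)\,\phi\,d\nu$. Then $Q[1]=I$, and $Q[f]$ is separable when $f\ge0$. For $f$ supported in $G$,

$$
\operatorname{Tr}\tau Q[f]=\int fh\,d\nu,\qquad\langle v|Q[f]|v\rangle=\int fhX\,d\nu. \tag{14}
$$

The hypotheses imply $\ell\ge2\log n$ and $2n\le R\le n\log n$. Let $w(x)e^{-x}$ be the unique mixture of the uniform densities on $[0,\eta]$ and $[R,R+1]$ that has mean one. Write $w=w_0+w_1$ for the parts on these two intervals.

Normalization and the mean fix the first two Laguerre coefficients of $w$ as $1$ and $0$. Thus

$$
w-1=\sum_{j\ge2}c_jL_j,\qquad|c_j|\le(R+2)^j,\qquad\sum_{j\ge2}c_j^2\le\sup w\le e^{R+1}. \tag{15}
$$

*Step 2: A reconstruction kernel.* For one qubit, $u=|\langle\chi|\phi\rangle|^2$ is uniform on $[0,1]$. Define

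$$
\kappa(u)=\tfrac76\big[7u^6-(1-u)^6\big],\qquad\kappa_+(u)=\tfrac76\big[7u^6+(1-u)^6\big]\ge|\kappa(u)|.
$$

One checks that $\int\kappa\,du=\int u\kappa\,du=1$. The operator $\int\kappa\,\chi\,d\nu(\chi)$ commutes with $\phi$ by symmetry, so these two identities show that it equals $\phi$.

Still for one qubit, let

$$
b_j=\iint\kappa_+(|\langle\chi|\phi\rangle|^2)\,\kappa_+(|\langle\chi|\phi'\rangle|^2)\,|\langle\phi|\phi'\rangle|^{2j}\,d\nu(\phi)\,d\nu(\phi').
$$

In Legendre polynomials of $2u-1$, we have $u^2=\frac13P_0+\frac12P_1+\frac16P_2$. The integrals of $\kappa_+$ against $P_0,P_1,P_2$ are $\frac43,\frac34,\frac59$. The addition theorem for spherical harmonics evaluates $b_2$, and $\sup\kappa_+=49/6$ bounds every $b_j$:

$$
b_2=\tfrac{16}{27}+\tfrac9{32}+\tfrac{25}{486}<0.93,\qquad b_j\le\frac{49}{6}\cdot\frac43\cdot\frac1{j+1}<\frac{11}{j+1}. \tag{16}
$$

For $n$ qubits, let $K(\chi,\phi)$ and $K_+(\chi,\phi)$ be the products of $\kappa$ and $\kappa_+$ over the qubits. Set

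$$
F(\chi)=\int_GK(\chi,\phi)\,[w(X(\phi))-1]\,d\nu(\phi),\qquad F_j(\chi)=\int_GK(\chi,\phi)\,L_j(X(\phi))\,d\nu(\phi).
$$

Since $\int K(\chi,\phi)\,\chi\,d\nu(\chi)=\phi$, we have

$$
Q[F]=Q\big[1_G\,(w(X)-1)\big]. \tag{17}
$$

*Step 3: Variances.* Fix $\chi$. By (15) and Minkowski's inequality, $F(\chi)=\sum_{j\ge2}c_jF_j(\chi)$ in mean square. By (A2), the $F_j(\chi)$ are orthogonal and

$$
\mathbb EF_j(\chi)^2\le\gamma_j:=\iint_{G\times G}K_+(\chi,\phi)K_+(\chi,\phi')\,|\Gamma(\phi,\phi')|^{2j}\,d\nu\,d\nu .
$$

The $\gamma_j$ are non-increasing because $|\Gamma|\le1$.

Let $A=\int_GK_+(\chi,\phi)h(\phi)^{-j}\phi^{\otimes j}d\nu$ and $\sigma=(d\tau)^{\otimes j}$. Since $h\ge n^{-2}$ on $G$, we have $\operatorname{Tr}A^2\le n^{4j}b_j^n$. Hence, uniformly in $\chi$,

$$
\gamma_j=\operatorname{Tr}A\sigma A\sigma\le\|\sigma\|^2\operatorname{Tr}A^2\le e^{2j\ell}\,b_j^n. \tag{18}
$$

*Step 4: $F$ is uniformly small.* Split the series at $J=\lfloor n/(200\ell)\rfloor$.

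Each $F_j(\chi)$ is a polynomial of degree at most $2j$ in the real and imaginary parts of $g$. Apply (A3) with $p=2n$, the second bound of (A4), and $\gamma_j\le\gamma_2$. For $j\ge2$ this gives

$$
\mathbb E\|F_j\|_\infty\le(6n+1)(2n)^j\,e^{2\ell}\,0.93^{n/2}.
$$

For large $n$ we have $2n(R+2)\le n^4\le e^{2\ell}$. Thus $|c_j|(2n)^j\le e^{n/100}$ for $j\le J$. Since $0.93^{1/2}<e^{-0.036}$,

$$
\mathbb E\Big\|\sum_{j=2}^Jc_jF_j\Big\|_\infty\le n(6n+1)\,e^{2\ell-0.026n}\le e^{-n/50}.
$$

The remainder $F_>=F-\sum_{j=2}^Jc_jF_j$ also has degree at most six in each Bloch vector. Orthogonality and (15) give $\mathbb EF_>(\chi)^2\le e^{R+1}\gamma_J$. The first bound of (A4), with (16) and (18), now yields

$$
\mathbb E\|F_>\|_\infty^2\le e^{R+1}\left(\frac{49\cdot11\,e^{0.01}}{J+1}\right)^{n}\le e^{R+1}\left(\frac{1.1\cdot10^5\,\ell}{n}\right)^{n}=e\cdot0.11^n.
$$

By Markov's inequality, $\|F\|_\infty\le\eta$ except with exponentially small probability.

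*Step 5: The measurement.* The variable $\|v\|^2$ has mean one and variance $\operatorname{Tr}\tau^2\le\|\tau\|$, which is exponentially small. Also $\mathbb E\langle v|Q[1_{G^c}]|v\rangle=\int_{G^c}h\,d\nu\le n^{-2}$. So with probability $1-O(1/n)$,

$$
\|F\|_\infty\le\eta,\qquad\big|\|v\|^2-1\big|\le\eta,\qquad\langle v|Q[1_{G^c}]|v\rangle\le\eta .
$$

On this event define $T=Q[1_Gw_1(X)]/(1+\eta)$. By (17),

$$
(1+\eta)(I-T)=Q[1_Gw_0(X)]+Q[1_{G^c}]+Q[\eta-F]. \tag{19}
$$

All three weights on the right are non-negative. Thus $(T,I-T)$ is exactly a separable POVM.

Since $w_1(X)$ vanishes unless $X\ge R$, Eq. (14) gives

$$
\operatorname{Tr}\tau T\le\langle v|T|v\rangle/R\le(1+\eta)/R.
$$

The first term on the right of (19) is at most $(1+\eta)I$, and its weight vanishes unless $X\le\eta$. By (14), its expectation in $v$ is at most $\eta(1+\eta)$. The other two terms contribute at most $\eta$ and $2\eta\|v\|^2$. This proves (6).

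A binary relative entropy is at least $p\log(1/q)-H_2(p)$, where $H_2$ is the binary entropy. Hence (6) gives $D_{(T,I-T)}\ge\log R-O(\log n/n)$.

*Step 6: The upper bound.* Wick's formula gives $\mathbb E(|v\rangle\langle v|)^{\otimes k}\le k!\,\tau^{\otimes k}$. Use this in place of (12) in the argument for (13), with $k=\lceil n\log n\rceil$. By Markov's inequality, with probability at least $1-1/n$,

$$
|\langle\phi|v\rangle|^2\le e^{B(n,k)+1/n}\,\langle\phi|\tau|\phi\rangle\qquad\text{for all }\phi .
$$

Dividing by $\|v\|^2\ge1-\eta$ and using (5) completes (7). ∎

### Proof 3 [of Eq. (8)]

Binary codes of rate $\Theta(\log k/k)$ with distinct $k$-fold sums are classical [14]. We need one whose uniform superposition can also be tested one qubit at a time. We obtain it from the wires of a short circuit, which can be uncomputed by measurement as in [15].

If $r=0$, any eigenstate of a Hamiltonian with rationally independent energies suffices. So let $r\ge1$.

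We build a list $y_1,y_2,\dots$ of Boolean functions on $\mathbb F_2^r$, starting with the $r$ coordinates. Each later entry is one of the following:

- an affine combination, modulo 2, of earlier entries;
- a product $\alpha\beta$, where $\alpha$, $\beta$ and $\alpha\oplus\beta$ are earlier entries.

Call the list *$s$-independent* if the vectors $(1,y_1(a),y_2(a),\dots)$, at any $s$ or fewer distinct points $a$, are linearly independent over $\mathbb F_2$. Affine combinations can then take arbitrary values at any $s$ points. The initial list is 2-independent.

*Step 1: Increasing the independence.* Suppose the list is $s$-independent. Let $A$ be a nonempty set of at most $2s-1$ points. Fix $a_0\in A$ and split the other points into two sets of size at most $s-1$. Choose affine combinations $\alpha,\beta$ that equal one at $a_0$ and vanish on the first and second set, respectively.

This shows that the bilinear form $\sum_{a\in A}\alpha(a)\beta(a)$ over $\mathbb F_2$ is nonzero. It therefore equals one with probability at least $1/4$ for uniformly random $\alpha,\beta$.

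There are at most $4^{sr}$ sets $A$, and $(3/4)^5<1/4$. By the union bound, some $5sr$ pairs give every $A$ an odd sum at least once. Appending $\alpha,\beta,\alpha\oplus\beta,\alpha\beta$ for each pair makes the list $(2s-1)$-independent. Iterating, $O(sr)$ entries achieve any prescribed independence $s$.

*Step 2: Removing integer relations.* Let $k$ exceed a sufficiently large constant $k_0$, and take an $s$-independent list with $s=\lceil k^{3/4}\rceil$.

A *relation* is a nonzero function $f:\mathbb F_2^r\to\mathbb Z$ with $\sum f=0$ and $\sum|f|\le2k$. Each is a difference of two sums of $k$ point masses, so there are at most $4^{kr}$ relations. A Boolean function $y$ *detects* $f$ if $\sum_af(a)y(a)\ne0$ in $\mathbb Z$.

If $f$ has at most $s$ nonzero values, divide it by their greatest common divisor and reduce modulo 2. Then $s$-independence shows that an existing entry detects it.

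Otherwise let $W=\sum_af(a)\alpha(a)$ for a uniformly random affine combination $\alpha$. Let $W'$ be the same sum with fully independent fair bits. Both lie in $[-k,k]$, and their first $s$ moments agree. We bound $\Pr[W=0]$ by the classical polynomial method for moment problems (compare [16]).

Let $m$ be the largest odd integer with $m\le s/2+1$, and put

$$
p(x)=\frac{k}{mx}\sin\!\Big(m\arcsin\frac xk\Big).
$$

This is a polynomial of degree $m-1\le s/2$. It satisfies $p(0)=1$, and $|p(x)|\le\min\{1,k/(m|x|)\}$ on $[-k,k]$. By (A6),

$$
\Pr[W=0]\le\mathbb E\,p(W)^2=\mathbb E\,p(W')^2\le\frac{1+4k/m}{\sqrt s}=O(k^{-1/8}).
$$

For large $k_0$ this is at most $k^{-1/10}$. By the union bound, some $\lceil20kr/\log k\rceil$ further affine combinations detect all remaining relations.

The list now has $O(kr/\log k)$ entries. For $2\le k\le k_0$, the list for $k_0+1$ gives the same estimate. For small enough $c$ the length is at most $n$, and we pad it to length $n$ with zero functions.

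*Step 3: The Hamiltonian.* Let $H$ be diagonal in the computational basis. Give the codeword $y(a)=(y_1(a),\dots,y_n(a))$ the energy $\sum_j\omega_jy_j(a)$. Give every other string $z$ an energy $E_z$. Choose the $\omega_j$ and $E_z$ jointly rationally independent.

A degeneracy, or a resonance of order $k$, would give a relation on the codewords that no entry detects. So $H$ is simple and $k$-nonresonant.

Take $|\psi(0)\rangle=2^{-r/2}\sum_a|y(a)\rangle$. Then $\bar\rho$ is uniform on the codewords, and $S(\bar\rho)=r\log2$.

*Step 4: The measurement.* Suppose the first $m>r$ qubits are in a state proportional to

$$
\sum_a\exp\Big(i\sum_{j\le m}\theta_jy_j(a)\Big)\,|y_1(a)\cdots y_m(a)\rangle \tag{20}
$$

with known angles $\theta_j$. This holds for $\psi(t)$ with $m=n$ and $\theta_j=-\omega_jt$.

Measure qubit $m$ in the basis $(|0\rangle\pm e^{i\theta_m}|1\rangle)/\sqrt2$. This removes the qubit and its angle, and multiplies the amplitudes by $(\pm1)^{y_m(a)}$. Up to a global phase, this factor can be absorbed into the earlier angles. That is immediate for an affine combination. For a product it follows from

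$$
(-1)^{\alpha\beta}=i^{\,\alpha+\beta-(\alpha\oplus\beta)}.
$$

Thus the form (20) persists down to $m=r$, where it is a known product of equatorial qubit states.

Measure these last $r$ qubits in bases containing the expected states, and accept if all of them agree. The state $\psi(t)$ is accepted with certainty. A computational basis state gives a fair outcome in every equatorial basis, so $\bar\rho$ is accepted with probability $2^{-r}$. The deficit is $r\log2$, which equals the upper bound $D(\psi(t)\|\bar\rho)$. ∎

### Proof 4 [of Eqs. (9), (10)]

Both upper bounds follow from (4), applied at order $\min\{k,\lceil n\log n\rceil\}$, together with (5).

For the lower bound in (10), fix rationally independent energies $E_j$ and a Haar-random unitary $U$. Set

$$
H=\sum_jE_j\,U|j\rangle\langle j|U^\dagger,\qquad|\psi(0)\rangle=d^{-1/2}\sum_jU|j\rangle .
$$

Then $H$ is nonresonant at all orders, $\bar\rho=I/d$, and $\psi(t)$ is Haar distributed for each $t$. The deficit lies in $[0,\log d]$, so the average over $U$ commutes with the time average. By (7), the result is at least

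$$
\big(1-O(1/n)\big)\big(\log R-o(1)\big)=\log(n\log n)-o(1),
$$

even with two-outcome measurements only. Some $U$ does at least this well.

The same example gives $\Delta(n,k)=\Omega(\log n)$ for all $k$ and large $n$. For bounded $n$, take a diagonal $H$ with rationally independent energies and the state $|+\rangle|0\cdots0\rangle$. Its deficit is $\log2$ at all times.

Finally, (8) gives $\Delta(n,k)\ge(cn\log k/k-1)\log2$. These lower bounds together prove (9). ∎

### Proof 5 [of Eq. (11)]

By convexity and monotonicity of $D_M$, it suffices to consider protocols with deterministic choices and rank-one single-qubit POVMs, keeping all results. On $m$ qubits their elements are $2^mq_x\phi_x$, with $\sum_xq_x=1$. Define the seminorm

$$
N_m(v)=\sup_M\Big(\sum_xq_x|\langle\phi_x|v\rangle|^4\Big)^{1/4},\qquad N_0(v)=|v|.
$$

Since $\sum_xq_x|\langle\phi_x|v\rangle|^2=2^{-m}\|v\|^2$, we have $N_m(v)\le2^{-m/4}\|v\|$. Thus $N_m$ is $2^{-m/4}$-Lipschitz.

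Conditioning on the first result gives

$$
N_m(v)\le\max_{i\le m}\ \sup_{\xi}\ N_{m-1}\big(\langle\xi|_i\,v\big),
$$

where $\xi$ ranges over unit vectors of $\mathbb C^2$ and $\langle\xi|_i$ acts on qubit $i$.

The last expression is a seminorm in $\xi$. Its supremum is therefore at most $(1-\delta)^{-1}$ times its maximum on a $\delta$-net of the unit sphere. Such a net exists with at most $(3/\delta)^4$ points, and we take $\delta=(m+1)^{-2}$.

For fixed $i$ and $\xi$, the vector $\langle\xi|_i\,g$ is a standard Gaussian on $m-1$ qubits. With $\mu_m=\mathbb EN_m(g)$, estimate (A5) gives

$$
\mu_m\le\big(1-(m+1)^{-2}\big)^{-1}\Big[\mu_{m-1}+O\big(2^{-m/4}\sqrt{\log(m+1)}\big)\Big].
$$

The prefactors have infinite product 2 and the errors are summable. Hence $\sup_m\mu_m<\infty$.

Finally, Jensen's inequality gives

$$
D_M(\psi\|I/d)\le\log\sum_x\frac{p_x^2}{q_x}\le4\log\big(\sqrt d\,N_n(\psi)\big).
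$$

The length and direction of $g$ are independent, so $\mathbb E\sqrt d\,N_n(\psi)=\sqrt d\,\mu_n/\mathbb E\|g\|=O(1)$. A second application of Jensen's inequality proves (11). ∎
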